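# Blind Input Estimation in Linear Dynamical Systems: A Sharp Lipschitz-to-Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a linear system can be learned from its outputs alone when its input is only known to change by at most $L$ per step. The noise is i.i.d. and bounded, with unknown law. For stable, minimum-phase scalar systems with memory, the answer switches at $L=w$, the width of the support of the process noise. If $L<w$, one trajectory of length $T$ determines the normalized system at a polynomial rate, whatever the input. If $L>w$, no estimator is consistent. For uniform process noise, the smallest valid confidence sets have diameter of order $T^{-1/(2N)}$, where $N=\lfloor w/(w-L)\rfloor$, provided $w/(w-L)$ is not an integer. The optimal rate therefore passes through infinitely many transitions below the threshold. We also treat square multivariable systems.

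## I. INTRODUCTION

An input estimator reconstructs the signal that drove a dynamical system from noisy records of its response. Both the unbiased minimum-variance filter [2] and the AdaL-IE method of Curi, Levy and Krause [1] require a model of the system. A learner who merely watches a demonstration may not have one.

In [1], the model is declared necessary, on the ground that recovering a system together with its input is ill-posed. For arbitrary inputs this is correct. However, the same paper assumes that the input is Lipschitz and that the noise is i.i.d. and bounded. We ask whether these two assumptions already determine the model.

There is a reason to hope so: the process noise excites the system, and a slow input cannot fully imitate it. But the input is active at every step, may be unbounded, and may be designed to resemble filtered noise. Covariances alone cannot separate the two.

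**Our Contributions:** We show that the Lipschitz-to-Noise ratio, a tuning parameter in [1], decides the question.

1. Below a threshold, the system is identified at a polynomial rate, uniformly over inputs. The process noise may be discrete or singular, and neither noise law is known. For bounded inputs, the cost of not knowing the system vanishes (Proposition 5).
2. Above a threshold, identification fails even with known noise laws (Proposition 6). The two thresholds coincide for every scalar noise law, and for every vector law of constant width.
3. For uniform process noise, we determine the optimal size of confidence sets for every system in our class (Propositions 5 and 8, Table I).

**Table I.** Order of the optimal confidence set diameter for uniform process noise of width $w$.

| $L/w$ | Noise law unknown | Noise law known |
|---|---|---|
| $(0,\frac12)$ | $T^{-1/2}$ | $T^{-1/2}$ |
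| $(\frac12,\frac23)$ | $T^{-1/4}$ | $T^{-1/2}$ |
| $(1-\frac1N,\,1-\frac1{N+1})$ | $T^{-1/(2N)}$ | $T^{-1/2}$ |
| $(1,\infty)$ | does not shrink | does not shrink |

The mechanism is a count of zeros. The Laplace transform of the noise has complex zeros with density proportional to $w$. A wrong system must attribute these zeros to the input, which can only supply a density proportional to $L$.

### A. Related Work

Blind identification has been studied for piecewise constant inputs [3] and, with global guarantees, for sparse inputs [4]. Kim and Lavaei [5] allow arbitrary disturbances that are active less than half of the time. Simchowitz, Boczar and Recht [6] allow persistent disturbances, but inject a known random input. Autoregressions can be estimated under a trend that is smooth on the scale of the whole record [7] or has small total variation [8]. Here no input is observed, and the increments of the unknown input are neither sparse nor vanishing.

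The closest identifiability result that we know is due to Gassiat, Le Corff and Lehéricy [9]. They use entire transforms to separate a signal from unknown noise with independent blocks. Their hypothesis H2 forbids the transform of the signal to vanish on a coordinate slice, so the signal cannot itself contain independent noise. Our inputs may imitate such noise, and we determine how much imitation can be tolerated.

Several ingredients are borrowed. Separating a convolution by the components of its zero set goes back to Lane and Bates [10]. The zero count is Titchmarsh's [11]. Our estimator is a minimum kernel discrepancy estimator [12]. Moment matching, and the rates $T^{-1/(2N)}$ that it produces, are familiar from finite mixtures [13].

## II. BACKGROUND AND PROBLEM STATEMENT

### A. Mathematical Notation

Fix a norm $|\cdot|$ on $\mathbb R^n$, with dual norm $|\cdot|_*$ on row vectors, and constants $0<\rho<\gamma<1$. A sequence of vectors or matrices is written as a series $F=\sum_{k\ge0}F_kq^k$ in the delay $q$, with norm
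$$\|F\|=\sum_k\gamma^{-k}\|F_k\|_2 .$$
Let $\mathcal A$ be the space of complex row-vector series of finite norm. Primes mark a competing model. Constants in $\lesssim$ and $O(\cdot)$ never depend on $T$, the confidence level, the input, the initial state or the measurement noise law.

### B. Input Estimation in Unknown Linear Dynamical Systems

We observe $y_0,\dots,y_T$ from
$$x_{t+1}=Ax_t+B(u_t+\epsilon_t),\qquad y_t=Cx_t+\nu_t, \tag{1}$$
where $x_t\in\mathbb R^d$ and $u_t,y_t\in\mathbb R^n$. The unknown transfer function is $G=\sum_kCA^kB\,q^k$.

**Assumption 1 (System Class).** We have $CB=I$. For a known $M$, we have $\|B\|_2,\|C\|_2\le M$ and $\|A^k\|_2,\|(G^{-1})_k\|_2\le M\rho^k$ for all $k$. These transfer functions form a compact set $\mathcal G$.

**Assumption 2 (Input).** The input is deterministic, with $|u_{t+1}-u_t|\le L$ and $|u_0|,\|x_0\|_2\le M$.

**Assumption 3 (Noise).** The sequences $\epsilon$ and $\nu$ are independent of each other, i.i.d., centered, and bounded by $b$. We take $M\ge L+b$.

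A *model* is a choice of system, initial state, input and noise laws that satisfies Assumptions 1–3. We require one more property of the true system.

**Assumption 4 (Memory).** No vector $v\ne0$ has $G_kv=0$ for all $k\ge1$.

**Remark 1.** The condition $CB=I$ fixes the units of the input. The case $B=C=I$ is the time-invariant version of the uncertain system in [1], and there Assumption 4 says that $A$ is invertible. Without memory, process noise can pass for measurement noise.

**Remark 2.** Assumption 2 is the open-loop case of the Lipschitz condition in [1]. Random inputs independent of the noise are covered by conditioning. Feedback must be excluded, since linear state feedback is indistinguishable from a change of $A$.

**Definition 1 (Noise Width).** For a real row vector $e$, let $w(e)$ be the length of the smallest interval that supports $e\epsilon_0$. This is a seminorm. Let $w_-$ and $w_+$ be its minimum and maximum over $|e|_*=1$.

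Thus $w_+$ is the diameter of the support. We have $w_-=w_+$ if $n=1$, or if the convex hull of the support is a ball of $|\cdot|$.

**Definition 2 (Honest Set).** A data-dependent subset of $\mathcal G$ is *honest* if, under every model, it contains that model's transfer function with probability at least $1-\beta$.

For $G'\in\mathcal G$, put $R=G'^{-1}G$, so that $R_0=I$. Then
$$\|G-G'\|\lesssim\delta:=\max_{1\le l<2d}\|R_l\|_2. \tag{2}$$
Indeed, $G-G'$ is a polynomial of degree less than $2d$ divided by $\det(I-qA)\det(I-qA')$. The numerator is a bounded linear function of the first $2d$ coefficients of $G-G'=G'(R-I)$. The reciprocal of the denominator has norm at most $(1-\rho/\gamma)^{-2d}$.

Likewise, $(G-G')v=0$ as soon as its first $2d$ coefficients vanish. By Cayley–Hamilton, Assumption 4 only involves $1\le k\le d$.

### C. Zeros of Laplace Transforms

We use three classical facts. The first is from [11]; it passes from densities to arbitrary laws by convolution with a uniform law. For the other two see [14]. A *component* of an entire function $F$ is an irreducible component $H$ of its zero set, and $\operatorname{ord}_HF$ is the order of vanishing along it.

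**(Z1)** If the smallest interval supporting a bounded real variable $X$ has length $\ell$, then $\mathbb Ee^{\zeta X}$ has $\ell\Lambda/\pi+o(\Lambda)$ zeros in $|\zeta|\le\Lambda$, counted with multiplicity.

**(Z2)** Fix a vector $p$ in a finite-dimensional complex space. For entire $F$ with $F(0)\neq0$, let $\#_\Lambda F$ count the zeros of $F(\zeta p)$ in $|\zeta|\le\Lambda$. Then
$$\#_\Lambda F=\sum_H i_\Lambda(H)\operatorname{ord}_HF.$$
The sum runs over the components that meet this disc, and the positive integers $i_\Lambda(H)$ do not depend on $F$.

**(Z3)** If $\ell$ is a linear surjection, the components of $f\circ\ell$ are the preimages of those of $f$, with the same orders. Each is invariant under translation by $\ker\ell$.

Write $\varphi(\theta)=\mathbb Ee^{\theta\epsilon_0}$ and $\psi(\xi)=\mathbb Ee^{\xi\nu_0}$ for complex row vectors. The process noise has *simple zeros* if every component of $\varphi$ has order one. An example is the uniform law on $[-b,b]^n$, for which $\varphi(\theta)=\prod_i\sinh(b\theta[i])/(b\theta[i])$.

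## III. BLIND INPUT ESTIMATOR

### A. Estimator Architecture

Let $\Delta y_t=y_{t+1}-y_t$, set to zero for $t<0$. Define
$$Y_t=(\gamma^k\Delta y_{t-k})_{k\ge0}\in\ell^2,\qquad \kappa(Y)=\bigoplus_{r\ge0}\frac{Y^{\otimes r}}{\sqrt{r!}},\qquad \hat\mu=\frac1T\sum_{t=0}^{T-1}\kappa(Y_t).$$
Thus $\hat\mu$ lists the empirical moments of the output differences, as an element of a Hilbert space. For a constant $c_0$, let
$$r_T=c_0\big(1+\sqrt{\log(1/\beta)}\big)\big/\sqrt T .$$
The set $\mathcal C_T$ consists of the transfer functions of all models under which the expectation of $\hat\mu$ is within $r_T$ of its observed value. If the law of $\epsilon$ is known, we only use models with that law. The estimate $\hat G$ is any element of $\mathcal C_T$, or of $\mathcal G$ if $\mathcal C_T$ is empty.

For the analysis, call a function on $\mathcal A$ a *transform* if it has the form
$$\Phi(\eta)=U(\alpha)\prod_{k\ge0}\varphi(\theta_k)\psi(\xi_k),\qquad \alpha=\eta G,\quad\theta=(1-q)\alpha,\quad\xi=(1-q)\eta. \tag{3}$$
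Here $U(\alpha)=\mathbb E\exp(\sum_k\alpha_kv_k)$ for some random sequence with $|v_k|\le L$. We call the factors other than $U$ *noise factors*. Put
$$D(\Phi,\Phi')=\sup_{\eta\in\mathcal A}e^{-\|\eta\|^2/2}\,|\Phi(\eta)-\Phi'(\eta)|.$$

Every sequence of transforms has a subsequence along which $G$ and $G^{-1}$ converge in norm and the three laws converge weakly. The limit is a transform. All factors and their products converge uniformly on compact subsets of $\mathcal A$.

**Proposition 1.** For a suitable $c_0$, the set $\mathcal C_T$ is honest. Moreover, with probability at least $1-\beta$, it contains $G$ and each $G'\in\mathcal C_T$ has a transform $\Phi'$ with $D(\Phi,\Phi')\lesssim r_T$. Here $\Phi$ is a transform with the true $G$ and $\varphi$.

*Proof.* Extend the noise to negative times, set $u_t=u_0$ for $t<0$, and let
$$\tilde y_t=\sum_{k\ge0}G_k(u+\epsilon)_{t-1-k}+\nu_t .$$
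The differences of $\tilde y$ are uniformly bounded, and $|y_t-\tilde y_t|\lesssim\rho^t$ for $t\ge0$. Hence the $Y_t$ are bounded and differ from their analogues $\tilde Y_t$ by $O(\gamma^t)$.

The map $\kappa$ is Lipschitz on bounded sets. By stability, changing one noise variable therefore changes $\hat\mu$ by $O(1/T)$. Orthogonality of martingale differences gives $\mathbb E\|\hat\mu-\mathbb E\hat\mu\|^2\lesssim1/T$. McDiarmid's inequality then gives $\|\hat\mu-\mathbb E\hat\mu\|\le r_T$ with probability at least $1-\beta$. On this event, every accepted model has its mean within $2r_T$ of the true mean.

Replacing $Y_t$ by $\tilde Y_t$ changes each mean by $O(1/T)$. Furthermore,
$$\sum_k\eta_k\Delta\tilde y_{t-k}=\sum_k\big[\alpha_k(u_{t-k}-u_{t-k-1})+\theta_k\epsilon_{t-k}+\xi_k\nu_{t+1-k}\big].$$
Pair the modified mean bilinearly with $\kappa((\gamma^{-k}\eta_k)_k)$, whose norm is at most $e^{\|\eta\|^2/2}$. The result is (3), with $v_k=u_{t-k}-u_{t-k-1}$ and $t$ uniform on $\{0,\dots,T-1\}$. Cauchy–Schwarz completes the proof. ∎

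### B. Identifiability

We compare two transforms on the test space
$$\mathcal E_K=\{\eta=\alpha'G'^{-1}:\ \alpha'\text{ is a polynomial of degree at most }K\}.$$
There $\theta'=(1-q)\alpha'$ and $\theta=\theta'R=\xi G$. Since all constant coefficients are the identity, each of $(\xi_k)_{k\le K}$, $(\theta_k)_{k\le K}$ and $(\theta_k')_{k\le K}$ is a coordinate system.

Given a real row vector $e\neq0$, let $p$ be the point with $\alpha'=eq^{2d}$. The *test disc* is $\{\zeta p:|\zeta|\le\Lambda\}$. Given $\Lambda$, we choose $K>2d$ so large that no noise factor of index above $K$ has a zero on the disc. This is possible because their arguments decay geometrically. Let $V=\{v\in\mathbb C^n:Rv=v\}$.

**Proposition 2 (Separation).** Let $H\subset\mathcal E_K$ be a component of $\varphi(\theta_k)$ that meets the test disc. No other noise factor of $\Phi$ or $\Phi'$ vanishes identically on $H$, except possibly $\varphi'(\theta_k')$. If $eV=0$, this exception does not occur.

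*Proof.* We have $2d\le k\le K$, since $\theta_k(p)=0$ for $k<2d$. Suppose that another factor vanishes on $H$. Its argument is $\ell\in\{\theta_l,\theta_l',\xi_l\}$, with $l\le K$. By (Z3), $H$ is invariant under $\ker\theta_k+\ker\ell$. We show that this subspace contains $p$. As $H$ meets the disc, it then contains $0$, which contradicts $\varphi(0)=1$.

A nonzero linear functional that annihilates the subspace can be written both as $\theta_kv$ and as $\ell v'$. In the $\xi$ coordinates,
$$\theta_kv=\xi_kv+\sum_{i=1}^k\xi_{k-i}G_iv .$$
Comparing the highest indices gives $l=k$ and $v'=v$. If $\ell=\xi_k$, then $G_iv=0$ for $1\le i\le k$, contrary to Assumption 4. So the subspace is all of $\mathcal E_K$ unless $\ell=\theta_k'$.

In that case $G_iv=G_i'v$ for $i\le k$, so $v\in V$. If $eV=0$, then $\theta(p)v=(1-q)q^{2d}eRv=0$. Every annihilating functional thus vanishes at $p$, as required. ∎

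**Proposition 3 (Identifiability).** If $L<w_-$ and $\Phi=\Phi'$, then $G'=G$.

*Proof.* Otherwise, let $e$ be a nonzero row of some $R_l$ with $l\ge1$. Then $eV=0$. By Proposition 2, along each component of $\prod_k\varphi(\theta_k)$ that meets the disc, $U'$ vanishes to at least the same order. By (Z2),
$$\sum_k\#_\Lambda\varphi(\theta_k)\le\#_\Lambda U'.$$
On the disc, $U'$ is the Laplace transform of a variable bounded by $L|e|_*$. Apply (Z1) to any finite part of the sum and let $\Lambda\to\infty$. This gives
$$\sum_kw(\theta_k(p))\le2L|e|_* .$$
Now $\theta_{2d}(p)=e$, and $\sum_k\theta_k(p)=0$ because of the factor $1-q$. By the triangle inequality the left side is at least $2w(e)$. Hence $w_-\le L$, a contradiction. ∎

### C. Error Bounds

**Proposition 4 (Stability).** Fix $G$ and $\varphi$, and let $\lambda=L/w_-<1$. There is an integer $N$ such that
$$\|G-G'\|^N\lesssim D(\Phi,\Phi')$$
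for all transforms $\Phi$ with this $G$ and $\varphi$, and all transforms $\Phi'$. If the noise has simple zeros, one can take $N=\lfloor1/(1-\lambda)\rfloor$. If in addition $\varphi'=\varphi$, one can take $N=1$.

*Proof.* Consider any sequence of pairs with $G_i'\ne G$ and $D_i=D(\Phi_i,\Phi_i')\to0$. Let $R_i=G_i'^{-1}G$, and let $\delta_i$ be as in (2). We pass to subsequences freely. The transforms converge to limits $\Phi=\Phi'$, so Proposition 3 gives $R_i\to I$ and $\delta_i\to0$.

We can fix a lag $1\le l<2d$ and a real row vector $f$ such that
$$e_i:=f(R_i)_l/\delta_i\to e\ne0 .$$
We use this $e$ to define the test disc for the limiting transforms, for which $\theta=\theta'$.

*Step 1: a component that the competing input does not absorb.* Let $H$ be a component of $\varphi(\theta_k)$ that meets the disc, so that $k\in\{2d,2d+1\}$. Let $m,m',j,j'$ be the orders of $\varphi(\theta_k),\varphi'(\theta_k),U,U'$ along $H$. Proposition 2 gives
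$$m+j=m'+j'. \tag{4}$$
Fix $\tau>1/(1-\lambda)$. We claim that, for large $\Lambda$, some $H$ satisfies
$$j'<m\qquad\text{and}\qquad m+j<\tau m. \tag{5}$$
If not, every $H$ satisfies $m\le j'+j/(\tau-1)$. Summing with (Z2) and applying (Z1) gives
$$2w(e)\le2L|e|_*\Big(1+\frac1{\tau-1}\Big)+o(1).$$
This is false for large $\Lambda$, because $L|e|_*\le\lambda w(e)$ and $\lambda\tau<\tau-1$. Fix $\Lambda$, $K$ and $H$ satisfying (5).

*Step 2: a plane on which the zeros separate.* Translation of the coordinate $\theta_k$ along $e$ is transversal to $H$ at generic points. Otherwise the irreducible set $H$ would be invariant under these translations. Since $H$ depends only on $\theta_k$ and meets the disc, it would then contain $0$.

Choose a smooth, transversal point $p^*\in H$ that lies on no other component of $\Phi$. In the $i$-th test space, consider the plane
$$\theta_k'=p_k^*+ze_i,\qquad\theta_{k-l}'=p_{k-l}^*+sf,$$
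with the remaining $\theta'$ coordinates equal to those of $p^*$. Since $\theta=\theta'R_i$, on this plane
$$\theta_k=\bar p_i+(z+\delta_is)e_i,\qquad\text{where }\bar p_i\to p_k^*.$$

Let $F_i(z,s)$ and $F_i'(z,s)$ be the restrictions of $\Phi_i$ and $\Phi_i'$ to the plane. They differ by $O(D_i)$ on bounded sets. Near $p_k^*$, the function $\varphi$ is a nonvanishing function times the $m$-th power of a local equation for its zero set. By transversality, there are $z_i\to0$ such that, for every $s$,
$$F_i(\cdot,s)\text{ vanishes to order at least }m\text{ at }z_i-\delta_is. \tag{6}$$

Next write $F_i'=P_i(z)W_i(z,s)$, where $P_i(z)=\varphi_i'(p_k^*+ze_i)$ and $W_i$ collects the other factors. The function $P_i$ does not depend on $s$, and its limit has order $m'$ at $0$. By Hurwitz's theorem, on a fixed small disc, $P_i$ is a monic polynomial of degree $m'$ times a function bounded away from zero.

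The limit of $W_i(\cdot,0)$ has order $j'$ at $0$. Hence there is $\sigma>0$ such that, for large $i$,
$$|\partial_z^{j'}W_i(z,s)|\gtrsim1\qquad\text{for }|z|\le\sigma,\ 0\le s\le\sigma. \tag{7}$$

*Step 3: comparison at a moving zero.* Take $m'+1$ equally spaced values of $s$ in $[0,\sigma]$. The corresponding points $z_i-\delta_is$ are $\gtrsim\delta_i$ apart. So for one value $s_i$, the point $z_i^*=z_i-\delta_is_i$ is at distance $\gtrsim\delta_i$ from all $m'$ roots of the polynomial.

Cauchy's estimate on a disc of radius comparable to $\delta_i$ gives
$$|\partial_z^r(1/P_i)(z_i^*)|\lesssim\delta_i^{-m'-r}\qquad(r\le j').$$
By (6), and Cauchy's estimate for $F_i'-F_i$ on a unit disc,
$$|\partial_z^rF_i'(z_i^*,s_i)|\lesssim D_i\qquad(r<m).$$
Since $j'<m$, we can apply Leibniz's rule to $W_i=F_i'/P_i$. Together with (7) and (4), it gives
$$\delta_i^{\,m+j}\lesssim D_i. \tag{8}$$

*Step 4: the exponent.* If no $N$ works, then by (2) we can choose the sequence with $D_i\le\min(\delta_i^i,1)/i$. This contradicts (8).

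For simple zeros, let $N=\lfloor1/(1-\lambda)\rfloor$ and $\tau=N+1$. Then $m=1$, and (5) gives $j'=0$ and $m+j\le N$. So (8) excludes every sequence with $D_i/\delta_i^N\to0$. If also $\varphi_i'=\varphi$, then $m'=1$, and (4) gives $m+j=1$. ∎

### D. Extension to Input Estimation

With the system known, one estimates $u_t$ by $\tilde u_t=\sum_sa_t[s]z_s$, with weights $a_t$ in the simplex. We allow two choices of $z$. The first is the inverse filter $G^{-1}$ applied to $(y_{s+1})_{s\ge0}$. The second, for $B=C=I$, is the AdaL-IE architecture of [1]:
$$z_s=\Big(\sum_{k<s}G_k\Big)^{-1}(y_s-G_s\hat x_0),\qquad s\ge1,\quad\|\hat x_0\|_2\le M.$$
Let $\hat u_t$ be the estimate with the same weights, but with $\hat G$ in place of $G$.

**Proposition 5 (Main Upper Bound).** Let $L<w_-$, and let $N$ be as in Proposition 4. For every admissible input, with probability at least $1-\beta$, we have $G\in\mathcal C_T$ and
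$$\sup_{G'\in\mathcal C_T}\|G'-G\|\lesssim r_T^{1/N},\qquad\max_t|\hat u_t-\tilde u_t|\lesssim r_T^{1/N}\Big(1+\max_{s\le T}|y_s|\Big).$$

*Proof.* The first bound combines Propositions 1 and 4. For the second, note that $\|\hat G^{-1}-G^{-1}\|\lesssim\|\hat G-G\|$.

When $d=n$, we have $G_k=G_1^k$ throughout $\mathcal G$. Therefore
$$\Big(\sum_{k<s}G_k\Big)^{-1}=(I-G_1)\sum_{i\ge0}G_{is},$$
which is bounded and Lipschitz in $G$, uniformly in $s$. For both choices, $z_s$ thus changes by at most a constant times $\|\hat G-G\|(1+\max_s|y_s|)$. Averaging preserves this bound. ∎

## IV. LOWER BOUNDS

In this section $x_0=0$, and filters act on sequences that start at time $0$. We use random admissible inputs that are independent of the noise. A probability guarantee that holds for every fixed input also holds for these, by averaging.

Competitors exist at every small distance from $G$, because $G((1-s)q)\in\mathcal G$ for $0\le s\le1$, and $G\ne I$.

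### A. Above the Threshold

**Proposition 6.** Let $L>w_+$. For every $G'\in\mathcal G$ close enough to $G$, there are random admissible inputs under which $G$ and $G'$ produce the same output law, with the same noise laws. Consequently, no estimator is consistent for all systems and inputs.

*Proof.* Let $\tilde\epsilon$ be an independent copy of $\epsilon$. Take $u=R^{-1}\tilde\epsilon$ and $u'=R\tilde\epsilon$. Their increments are at most $w_++O(\|G-G'\|)\le L$. Moreover,
$$G(u+\epsilon)=G'\tilde\epsilon+G\epsilon,\qquad G'(u'+\epsilon)=G\tilde\epsilon+G'\epsilon,$$
and these have the same law. By dominated convergence, a consistent estimator would converge in probability to both $G$ and $G'$ under this law. ∎

### B. Below the Threshold

We now let the input hide the first $N-1$ orders of a perturbation. The idea is to cancel them with $N$-th roots of unity, and to use smoothing to turn the resulting complex weights into a probability law.

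Let $\omega_0,\dots,\omega_{N-1}$ be i.i.d. and uniform on $[-b/N,b/N]$. Put $S=\sum_{k\ge1}\omega_k$ and $\Omega=S+\omega_0$. For $h>0$, let $\chi$ be independent of these, with density $g(x)\propto(h^2-x^2)_+^{2N}$.

**Proposition 7 (Cancellation).** For small $\delta>0$ there is a variable $X\in[-h,h]$ such that $(S,X)$ is independent of $\omega_0$, and the laws of
$$(\Omega,\,X+\delta\omega_0)\qquad\text{and}\qquad(\Omega,\,\chi)$$
have squared Hellinger distance $O(\delta^{2N})$.

*Proof.* Let $Z=\sum_{k=1}^{N-1}e^{2\pi\mathrm ik/N}\omega_k$. The symmetry $k\mapsto N-k$ shows that $\mathbb E[Z^r\mid S]$ is real. A cyclic shift of all $N$ variables fixes $\Omega$ and multiplies $Z+\omega_0$ by a primitive $N$-th root of unity. Hence
$$\mathbb E[(Z+\omega_0)^r\mid\Omega]=0\qquad(0<r<N). \tag{9}$$

First give $X$ the signed conditional density
$$f(x\mid S)=\sum_{r<N}\frac{(-\delta)^r}{r!}\,\mathbb E[Z^r\mid S]\,g^{(r)}(x),$$
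which integrates to one. Put $a(x)=(h-|x|)_+$. Then $g\gtrsim a^{2N}$ and $|g^{(r)}|\lesssim a^{2N-r}$ for $r\le N$. So $f$ can be negative only where $a\lesssim\delta$, and its negative part has mass $O(\delta^{2N+1})$.

Under this signed law, the density of $X+\delta\omega_0$ given $\Omega$ is
$$Q(x)=\mathbb E\Big[\sum_{r<N}\frac{(-\delta Z)^r}{r!}\,g^{(r)}(x-\delta\omega_0)\,\Big|\,\Omega\Big].$$
Expand each term to total order $N-1$ in $\delta$. The coefficient of $(-\delta)^r$ is $\mathbb E[(Z+\omega_0)^r\mid\Omega]\,g^{(r)}(x)/r!$. By (9) and Taylor's theorem,
$$|Q(x)-g(x)|\lesssim\delta^N(a(x)+\delta)^N,$$
and $Q$ vanishes for $|x|>h+b\delta$.

Where $a\ge\delta$, we have $(Q-g)^2/g\lesssim\delta^{2N}$. Elsewhere, the integral of $|Q-g|$ is $O(\delta^{2N+1})$. Therefore $\int(\sqrt{Q_+}-\sqrt g)^2\lesssim\delta^{2N}$, uniformly in $\Omega$.

Finally, replace $f$ by its normalized positive part. The resulting probability law of $(\Omega,X+\delta\omega_0)$ is within $O(\delta^{2N+1})$ in $L^1$ of the signed law, and hence of its positive part. Squared Hellinger distance is bounded by $L^1$ distance, so the triangle inequality finishes the proof. ∎

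**Proposition 8 (Main Lower Bound).** Let $|\cdot|$ be the maximum norm, and let $\epsilon_0$ be uniform on $[-b,b]^n$, so that $w_\pm=2b$. Suppose that $L>2b(1-1/N)$ for an integer $N\ge1$.

There is $c>0$ with the following property. For every $T$, every honest set, and every $G'\in\mathcal G$ with
$$\|G'-G\|\le cT^{-1/(2N)},$$
there is an admissible input for $G$ under which the set contains both $G$ and $G'$ with probability at least $0.9-2\beta$. For $N=1$, this also holds when the noise laws are known.

*Proof.* Assume $G'\ne G$, and write $R=I+\delta E$ with $\|E\|=1$ and $\delta\lesssim\|G'-G\|$. Take independent copies of the variables of Proposition 7 for each time and coordinate.

Let $J$ be an independent sequence whose entries are i.i.d. and uniform on
$$\{b(2k+1-N)/N:\ 0\le k<N\}.$$
Then $\omega_0+J$ is uniform on the cube. Use the same measurement noise in both models, and set
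$$\epsilon=\omega_0+J,\quad u=R^{-1}(S+EX);\qquad\epsilon'=\Omega,\quad u'=E\chi+RJ.$$
Each input is independent of its own noise, and $\epsilon'$ satisfies Assumption 3. Both inputs are bounded by $b(1-1/N)+O(h+\delta)$. For small $h$ and $c$ this is at most $L/2$, so both are admissible.

Since $G=G'R$,
$$G(u+\epsilon)=G'\big[\Omega+E(X+\delta\omega_0)+RJ\big],$$
$$G'(u'+\epsilon')=G'\big[\Omega+E\chi+RJ\big].$$
The two output records are thus the same function of $J$, $\nu$ and $nT$ independent pairs from Proposition 7. Their total variation distance is $O(\sqrt T\,\delta^N)$, which is at most $0.1$ for small $c$.

Under the second law, an honest set contains $G'$ with probability at least $1-\beta$. Under the first, it therefore contains both $G$ and $G'$ with probability at least $0.9-2\beta$. Some realization of $u$ does at least as well as this average. If $N=1$, the two noise laws agree. ∎

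With $w=2b$ and $N=\lfloor w/(w-L)\rfloor$, the hypothesis holds whenever $0<L<w$ and $w/(w-L)$ is not an integer. Propositions 5, 6 and 8 together prove Table I.

## V. CONCLUSION

For open-loop Lipschitz inputs and the systems of Section II, a model is unnecessary when the input changes by less than the smallest width of the process noise. The system cannot in general be identified when the input may change by more than the largest width. For uniform noise, the attainable accuracy falls in discrete steps as the threshold approaches.

We have not settled the transition points themselves, or the range $w_-\le L\le w_+$ for anisotropic noise. The constants in the upper bound come from compactness, and we do not claim that the estimator can be computed efficiently.
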